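\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ft}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\MI}{\mathrm{I}}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}

\title{Tight pooling bounds and improved aggregation bounds\\ for fat-shattering dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the fat-shattering dimension grows, at a fixed scale, under rules built from maxima and minima. In multiple-instance learning such a rule pools the values of one hypothesis over a bag of $r$ instances. For classes of dimension $d$, we show that the worst-case dimension after pooling is $\Theta(d\log^2 r)$. The lower bound holds already for a maximum of minima, and it shows that the $O(d\log r)$ bound of Sabato and Tishby (JMLR 2012) for binary classes does not extend to margins. When a maximum of minima is instead applied to $k$ independently chosen hypotheses, we prove a bound of $O(kd\log^{3/2}k)$. For this rule it improves the $O(kd\log^2(kd))$ bound of Attias and Kontorovich (JMLR 2024).
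\end{abstract}

\section{Introduction}
Let $X$ be a set and let $G:\R^r\to\R$ be a \emph{lattice rule}, meaning that
\begin{equation}\label{eq:lattice}
G(z_1,\ldots,z_r)=\max_{1\le a\le M}\ \min_{i\in T_a} z_i
\end{equation}
for some nonempty sets $T_1,\ldots,T_M\subseteq\{1,\ldots,r\}$, called its \emph{terms}. Every order statistic is such a rule. When the terms are disjoint we call $G$ a \emph{max-min rule}. There are two standard ways to build a hypothesis class from $G$. In \emph{pooling}, a single $f$ from a class $\cF\subseteq\R^X$ is evaluated on a bag of $r$ instances, giving the class $G[\cF]$ of functions $(x_1,\ldots,x_r)\mapsto G(f(x_1),\ldots,f(x_r))$ on $X^r$. In \emph{aggregation}, where the number of inputs is usually denoted $k$, each input comes from its own class, giving the class $G(\cF_1,\ldots,\cF_k)$ of functions $x\mapsto G(f_1(x),\ldots,f_k(x))$ with $f_i\in\cF_i$. We ask how large the fat-shattering dimension \cite{KS94} (Definition \ref{def:fat}) of these classes can be.

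For binary classes of VC dimension $d$, both operations cost one logarithm. Sabato and Tishby \cite{ST12} proved a bound of $O(d\log r)$ for pooling by any Boolean rule, together with a matching lower bound. For aggregation the answer is $\Theta(kd\log k)$ \cite{Dud78,BEHW89,EA07}. For the fat-shattering dimension, the general upper bounds have a second logarithm. The pooling bound of \cite[Theorem 14]{ST12} grows as $\log^2 r$, and it measures $\cF$ at a scale smaller by a constant factor. For aggregation, Attias and Kontorovich \cite{AK24} proved a bound of $O(kd\log^2(kd))$ with no change of scale, and asked whether one logarithm suffices. We determine the answer for pooling, and make progress on it for aggregation:
\begin{enumerate}
\item If $\fat_\gamma(\cF)\le d$, then $\fat_\gamma(G[\cF])=O(d\log^2 r)$ for every lattice rule (Proposition \ref{prop:pool-ub}). Our main result is that this is tight up to a constant factor, for every $d$ and all large $r$, even for max-min rules (Proposition \ref{prop:pool-lb}). The lower bound persists if $\cF$ is measured at any scale greater than $\gamma/2$.
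\item If $\fat_\gamma(\cF_i)\le d$ for all $i$ and $G$ is a max-min rule, then $\fat_\gamma(G(\cF_1,\ldots,\cF_k))=O(kd\log^{3/2}k)$ (Proposition \ref{prop:agg}). The same holds for all lattice rules with polynomially many terms. This does not reach the lower bound $\Omega(kd\log k)$ of \cite[Theorem 8]{AK24}, so it does not settle their question for these rules.
\end{enumerate}
The scale matters in both results. For bounded classes, the covering bound of Rudelson and Vershynin \cite{RV06} lowers the exponent of the logarithm to $1+\epsilon$, provided that the component classes are measured at scale $c\epsilon\gamma$; see \cite[Theorem 2]{AK24}. Our upper bounds lose no scale and need no boundedness.

\section{Closure bounds for pooling}
\subsection{Preliminaries}
We write $[n]=\{1,\ldots,n\}$. The symbol $\log$ denotes the logarithm to base 2, and $\ln$ denotes the natural logarithm.

\begin{defn}[Fat-shattering dimension]\label{def:fat}
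Let $\gamma>0$. A class $\cF\subseteq\R^X$ {\normalfont $\gamma$-shatters} $x_1,\ldots,x_n$ if there are thresholds $s_1,\ldots,s_n\in\R$ such that, for each $y\in\{0,1\}^n$, some $f\in\cF$ satisfies $f(x_j)\ge s_j+\gamma$ whenever $y_j=1$ and $f(x_j)\le s_j-\gamma$ whenever $y_j=0$. The supremum of such $n$ is denoted $\fat_\gamma(\cF)$.
\end{defn}

As in \cite{AK24}, we work with the partial concept classes of Alon, Hanneke, Holzman and Moran \cite{AHHM21}. A \emph{partial class} on $V$ is a set $\cH\subseteq\{0,1,\star\}^V$. It \emph{shatters} $S\subseteq V$ if every element of $\{0,1\}^S$ is the restriction of some $h\in\cH$, and $\VC(\cH)$ is the largest size of a shattered set. If $\VC(\cH)\le d$ and $m\ge d\ge1$, then $\cH$ realizes at most $\sum_{i\le d}\binom mi\le(em/d)^d$ patterns without a $\star$ on any $m$ points. This is the Sauer--Shelah lemma \cite{Sau72}, applied to those patterns.

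\begin{lemma}\label{lem:partial}
Let $\cF\subseteq\R^X$, and attach to each $v\in V$ a point $x_v\in X$ and a threshold $s_v\in\R$. For $f\in\cF$, let $h_f(v)$ be $1$ if $f(x_v)\ge s_v+\gamma$, be $0$ if $f(x_v)\le s_v-\gamma$, and be $\star$ otherwise. Then $\VC(\{h_f:f\in\cF\})\le\fat_\gamma(\cF)$.
\end{lemma}
\begin{proof}
If $x_v=x_{v'}$, then the pattern $(1,0)$ on $(v,v')$ requires $s_v<s_{v'}$, while $(0,1)$ requires $s_v>s_{v'}$. So the elements of a shattered set are attached to distinct points, and these points are $\gamma$-shattered by $\cF$.
\end{proof}

A function $\bar h:V\to\{0,1\}$ \emph{extends} $h$ if the two agree wherever $h\ne\star$. The next lemma is the disambiguation bound of \cite{AHHM21}. We repeat their argument in order to keep the ratio $N/d$ inside the logarithms.

\begin{lemma}[\cite{AHHM21}]\label{lem:disamb}
Let $\cH$ be a partial class on $N$ points with $\VC(\cH)\le d$, where $1\le d\le N$. There is a set of at most $2^{d\log^2(eN/d)}$ binary functions that contains an extension of every $h\in\cH$.
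\end{lemma}
\begin{proof}
For $\cH'\subseteq\cH$ let $\sh(\cH')$ be the number of sets it shatters, and let $\cH'_{v,b}=\{h\in\cH':h(v)=b\}$. A set shattered by $\cH'_{v,0}$ or by $\cH'_{v,1}$ omits $v$, and if both shatter $S$ then $\cH'$ shatters $S\cup\{v\}$. Hence $\sh(\cH')\ge\sh(\cH'_{v,0})+\sh(\cH'_{v,1})$.

Given $h$, start with $\cH'=\cH$ and scan the points in a fixed order. At $v$, let $b$ maximize $\sh(\cH'_{v,b})$, with ties going to $0$. If $h(v)=1-b$, output $1-b$ and update $\cH'$ to $\cH'_{v,1-b}$. Otherwise output $b$. The output extends $h$ and is determined by the set of points where an update occurs. Each update keeps $h$ in $\cH'$ and at least halves $\sh(\cH')$, so there are at most $u=d\log(eN/d)$ updates. Since $u\ge d$, the number of possible outputs is at most
\[
\sum_{i\le u}\binom Ni\le (N/d)^u(1+d/N)^N\le(eN/d)^u.\qedhere
\]
\end{proof}

\subsection{Tight bounds}
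The upper bound follows by counting extensions, as in the proof of \cite[Theorem 1]{AK24}.

\begin{proposition}\label{prop:pool-ub}
Let $G$ be a lattice rule with $r\ge2$ inputs, and suppose $\fat_\gamma(\cF)\le d$ with $d\ge1$. Then
\[
\fat_\gamma(G[\cF])\le O(d\log^2 r).
\]
\end{proposition}
\begin{proof}
Suppose that $n\ge d$ bags are $\gamma$-shattered with thresholds $s_1,\ldots,s_n$. Apply Lemma \ref{lem:partial} with $V=[n]\times[r]$, attaching to $(j,i)$ the $i$th instance of bag $j$ and the threshold $s_j$. Let $f$ realize the pattern $y\in\{0,1\}^n$. If $y_j=1$, then $h_f(j,\cdot)$ equals $1$ throughout some term. If $y_j=0$, it equals $0$ somewhere in every term. Thus any extension $\bar h$ of $h_f$ determines $y$, through $y_j=G(\bar h(j,1),\ldots,\bar h(j,r))$. Lemma \ref{lem:disamb} now gives $n/d\le\log^2(er\cdot n/d)$, and so $n/d=O(\log^2r)$.
\end{proof}

The following proposition shows that neither logarithm can be removed.

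\begin{proposition}\label{prop:pool-lb}
For all integers $d\ge1$ and $r\ge2^{16}$, there are a finite set $X$, a class $\cF\subseteq\{-1,0,1\}^X$ and a max-min rule $G$ with $r$ inputs such that:
\begin{enumerate}
\item $\fat_\gamma(\cF)\le d$ for every $\gamma>1/2$.
\item $\fat_1(G[\cF])\ge d\,\lfloor(\log r)/8\rfloor^2$.
\end{enumerate}
\end{proposition}

A hypothesis in our construction consists of $m$ strings of $m$ bits. An instance separates two candidate values of one string, and when it answers $-1$ it also discloses a few bits of every other string. We arrange that, for any two instances concerning different strings, one of them discloses a bit on which the candidates of the other differ. This rules out shattering the pair. The device that keeps the disclosure down to $O(m)$ bits, namely comparing first nonzero positions in a random order shared by the pair, is adapted from Pabbaraju's construction of unambiguous DNFs \cite{Pab26}.

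\begin{lemma}\label{lem:bases}
For every $m\ge2$ there are invertible linear maps $A_{ij}=A_{ji}:\Ft^m\to\Ft^m$, for distinct $i,j\in[m]$, with the following property. For $\delta\ne0$, let $\rho_{ij}(\delta)$ be the position of the first nonzero coordinate of $A_{ij}\delta$. Then
\[
\sum_{j\ne i}\rho_{ij}(\delta)\le6m\qquad\text{for all } i\in[m]\text{ and all }\delta\in\Ft^m\setminus\{0\}.
\]
\end{lemma}
\begin{proof}
Choose a uniformly random invertible map for each unordered pair, independently. For fixed $\delta\ne0$ the vector $A_{ij}\delta$ is uniform among the nonzero vectors, so $\Pr[\rho_{ij}(\delta)>s]\le2^{-s}$ for every integer $s\ge0$. Comparison with a geometric variable gives $\E[(3/2)^{\rho_{ij}(\delta)}]\le\sum_{s\ge1}(3/4)^s=3$. By independence and Markov's inequality, a given pair $(i,\delta)$ violates the bound with probability at most $3^m(2/3)^{6m}$. There are at most $m2^m\le3^m$ such pairs, so the total failure probability is at most $(64/81)^m<1$.
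\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pool-lb}]
Let $m=\lfloor(\log r)/8\rfloor\ge2$, and take the maps of Lemma \ref{lem:bases}. We begin with $d=1$.

For $c=(c_1,\ldots,c_m)\in(\Ft^m)^m$, $i\in[m]$ and $\delta\ne0$, define a string $\tr_{i,\delta}(c)\in\{0,1\}^{6m}$ as follows. For each $j\ne i$ in increasing order, write the first $\rho_{ij}(\delta)$ coordinates of $A_{ij}c_j$, and then pad the result with zeros. The layout of this string depends only on $(i,\delta)$. Let
\[
X=[m]\times\Ft^m\times(\Ft^m\setminus\{0\})\times\{0,1\}^{6m},
\]
and let $\cF$ consist of the functions
\[
f_c(i,b,\delta,w)=
\begin{cases}
1&\text{if } c_i=b,\\
-1&\text{if } c_i=b+\delta\text{ and }\tr_{i,\delta}(c)=w,\\
0&\text{otherwise.}
\end{cases}
\]

Suppose that $x=(i,b,\delta,w)$ and $x'=(j,b',\delta',w')$ are $\gamma$-shattered for some $\gamma>1/2$. The only two values in $\{-1,0,1\}$ that differ by more than $1$ are $-1$ and $1$. Therefore $(f_c(x),f_c(x'))$ takes all four values in $\{-1,1\}^2$.

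If $i=j$, then the value $(1,1)$ implies $b=b'$, and the value $(1,-1)$ implies $b=b'+\delta'$. This is impossible because $\delta'\ne0$.

If $i\ne j$, then since $A_{ij}=A_{ji}$ we may assume by symmetry that $s:=\rho_{ij}(\delta')\le\rho_{ij}(\delta)$. The $s$th coordinate of $A_{ij}c_j$ then occupies a fixed position in $\tr_{i,\delta}(c)$. It is therefore the same for all $c$ with $f_c(x)=-1$. The value $(-1,1)$ gives such a $c$ with $c_j=b'$, and the value $(-1,-1)$ gives one with $c_j=b'+\delta'$. By linearity the $s$th coordinate of $A_{ij}\delta'$ is zero, which contradicts the definition of $s$. Hence $\fat_\gamma(\cF)\le1$.

For $i,\ell\in[m]$, let $B_{i,\ell}$ be the bag of all instances $(i,b,\delta,w)$ for which the $\ell$th bit of $b$ is $1$. Arrange it as an array with rows indexed by $b$ and columns indexed by $(\delta,w)$. All these arrays have the same shape, with fewer than $2^{8m}\le r$ entries. Let $G$ be the maximum of the row minima. It ignores the remaining inputs, which we fill arbitrarily.

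If $c_i=b$, then $f_c$ equals $1$ on the whole of row $b$. If $c_i\ne b$, then $f_c$ equals $-1$ in that row at the column with $\delta=b+c_i$ and $w=\tr_{i,\delta}(c)$. So the pooled value of $f_c$ on $B_{i,\ell}$ is $1$ when the $\ell$th bit of $c_i$ is $1$, and is $-1$ otherwise. As $c$ is arbitrary, these $m^2$ bags are $1$-shattered with all thresholds zero.

For general $d$, take $d$ disjoint copies of $X$, and let a hypothesis choose a separate $f_c$ on each copy. For $\gamma>1/2$, a $\gamma$-shattered set has at most one point in each copy. The $dm^2$ bags from all the copies are $1$-shattered.
\end{proof}

\subsection{Conflicting concepts vs.~hard disambiguation}
Two partial concepts \emph{conflict} at a point if one labels it $0$ and the other labels it $1$. Reading the values $-1,0,1$ as $0,\star,1$, the construction above gives $2^{m^2}$ pairwise conflicting concepts on at most $2^{9m}$ points, with VC dimension $1$. No two of them have a common extension, so Lemma \ref{lem:disamb} is tight for $d=1$ up to the constant in the exponent.

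Superpolynomial lower bounds for disambiguation were already known. Alon et al.~\cite{AHHM21} derived them from the bounds of Balodis et al.~\cite{BBG21} for the Alon--Saks--Seymour problem, which were later made optimal in \cite{Pab26}. Those classes cannot be used to prove Proposition \ref{prop:pool-lb}. They come from partitions of a graph into bicliques, so any two of their concepts conflict at no more than one point. By the Graham--Pollak theorem \cite{GP71}, at most $N+1$ such concepts can conflict pairwise on a given set of $N$ points. Shattering $n$ bags requires $2^n$ concepts that conflict pairwise on at most $nr$ instances, so for those classes $n=O(\log r)$.

\section{Closure bounds for aggregation}
Aggregation is a special case of pooling. If each $\cF_i$ has dimension at most $d$, then the functions $(x,i)\mapsto f_i(x)$ on $X\times[k]$ form a class of dimension at most $kd$, and $x$ corresponds to the bag $((x,1),\ldots,(x,k))$. Proposition \ref{prop:pool-ub} thus gives a bound of $O(kd\log^2k)$ for every lattice rule. By Proposition \ref{prop:pool-lb}, no argument that uses only the dimension of this combined class can do better. We obtain a stronger bound by using the dimension of each $\cF_i$ separately.

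\begin{proposition}\label{prop:agg}
Let $G$ be a lattice rule with $k\ge2$ inputs and $M$ terms. Let $\cF_1,\ldots,\cF_k\subseteq\R^X$ satisfy $\fat_\gamma(\cF_i)\le d$, where $d\ge1$ is an integer. Then
\[
\fat_\gamma(G(\cF_1,\ldots,\cF_k))\le O\big(kd\log^{3/2}(kM)\big).
\]
In particular, the bound is $O(kd\log^{3/2}k)$ for max-min rules, since these have $M\le k$.
\end{proposition}

When a term of \eqref{eq:lattice} is below the threshold, some class is responsible. Naming that class costs $\log k$ bits, and this is the source of the second logarithm. We show that, after a suitable conditioning, the responsible class often belongs to a short list that is known in advance. We need three lemmas. The first one turns short lists into a bound on the dimension.

\begin{lemma}\label{lem:cube}
For every $\alpha\in(0,1]$ there is a constant $C_\alpha$ such that the following holds. Let $V_1,\ldots,V_N$ be disjoint sets of size at most $R$, where $R\ge1$. Let $\{h_K:K\subseteq[N]\}$ be a partial class on their union, with VC dimension at most an integer $D\ge1$, such that $h_K\equiv1$ on $V_u$ for all $u\in K$. Let $z(K)$ be the number of sets $V_u$ on which $h_K$ takes the value $0$ somewhere. If the average of $z(K)$ over all $K$ is at least $\alpha N$, then $N\le C_\alpha D\ln(2R)$.
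\end{lemma}
\begin{proof}
Put $m=50D$ and $s=\lceil\alpha N/2\rceil$. If $s<8m$ we are done. We are also done if $(eNR/m)^me^{-s/8}\ge\alpha/2$, since this gives $\alpha N/(16m)\le\ln(eR\cdot N/m)+\ln(2/\alpha)$. We assume that neither holds and derive a contradiction.

Call a set $J$ of at most $m$ points \emph{rare} if $h_K\equiv0$ on $J$ for at most an $e^{-s/8}$ fraction of the $K$. There are at most $(eNR/m)^m$ rare sets, so the fraction of $K$ for which $h_K$ vanishes on some rare set is less than $\alpha/2$. On the other hand, at least an $\alpha/2$ fraction of the $K$ have $z(K)\ge s$. Hence there is a set $Z$ of $s$ points, lying in distinct sets $V_u$, that has no rare subset.

By Hoeffding's inequality, at most an $e^{-s/8}$ fraction of the $K$ contain fewer than $s/4$ of the $s$ indices $u$ with $V_u\cap Z\ne\emptyset$. Therefore, for each $J\subseteq Z$ with $|J|\le m$, we can fix a concept $h^J$ in the class that is $0$ on $J$ and is $1$ on at least $s/4$ points of $Z$.

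Let $v_1,\ldots,v_m$ be a uniformly random sequence of distinct points of $Z$. Fix $A\subseteq[m]$, condition on $(v_t)_{t\in A}$, and let $J$ be the set of these points. The concept $h^J$ is $1$ on all the other $v_t$ with probability at least $((s/4-m)/s)^{m-|A|}\ge8^{-(m-|A|)}$. Summing over $A$, the expected number of patterns without a $\star$ realized on $v_1,\ldots,v_m$ is at least $(9/8)^m$. By the Sauer--Shelah lemma it is at most $(50e)^D$. This is a contradiction, because $(9/8)^{50}>50e$.
\end{proof}

The second lemma is the guarantee of the one-inclusion predictor of Haussler, Littlestone and Warmuth. As observed in \cite{AHHM21}, it applies to a partial class by using, on each finite set, only the patterns without a $\star$.

\begin{lemma}[\cite{HLW94,AHHM21}]\label{lem:oig}
Let $\cH$ be a partial class with $\VC(\cH)\le d$. There is a predictor, taking a finite set of labeled points and a test point to a label in $\{0,1\}$, with the following property. For every $h\in\cH$ and every sequence $v_1,\ldots,v_t$ of points where $h\ne\star$, repetitions allowed, there are at most $d$ indices $u$ such that the predictor trained on $\{(v_{u'},h(v_{u'})):u'\ne u\}$ mislabels $v_u$.
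\end{lemma}

Fix such a predictor for a partial class $\cH$ on a finite set $V$, and fix an integer $D\ge1$. A \emph{guard} is a pair $g=(t,S)$, where $t\in\{D,\ldots,2D-1\}$ and $S\subseteq V$ has size at most $2d$. For a sequence $B=(p_1,\ldots,p_{2D})\in V^{2D}$, let $U(B,g)$ be the set of points that the predictor labels $0$ after training on $p_1,\ldots,p_t$ with label $1$ and on $S$ with label $0$. The third lemma says that a random guard captures each zero of a concept while capturing few of its ones. The proof of its second part uses the forward and backward martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ23}.

\begin{lemma}\label{lem:guard}
Let $h\in\cH$, let $\mu$ be a distribution on $h^{-1}(1)$, and let $\sigma$ be the number of subsets of $V$ of size at most $2d$. One can assign to each $B\in(h^{-1}(1))^{2D}$ a distribution $\pi_B$ on guards so that:
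\begin{enumerate}
\item $\Pr_{g\sim\pi_B}[v\in U(B,g)]\ge1/2$ for every $B$ and every $v\in h^{-1}(0)$.
\item $\E_{B\sim\mu^{2D}}\E_{g\sim\pi_B}[\mu(U(B,g))]\le4(d+\ln\sigma)/D$.
\end{enumerate}
\end{lemma}
\begin{proof}
We always take $t$ uniform and independent of $(B,S)$, and we take $S\subseteq h^{-1}(0)$. If $h$ has no zeros, let $S=\emptyset$. Otherwise fix $B$, and let $\nu$ be any distribution on $h^{-1}(0)$. Draw $v_1,\ldots,v_{2d},v$ independently from $\nu$ and put $S=\{v_1,\ldots,v_{2d}\}$. For each $t$, Lemma \ref{lem:oig} and the exchangeability of these $2d+1$ points give $\Pr[v\notin U(B,(t,S))]\le d/(2d+1)<1/2$. By the minimax theorem, a single distribution on $S$ works for every $v\in h^{-1}(0)$. This defines $\pi_B$ and proves the first part.

For the second part, fix $S\subseteq h^{-1}(0)$ with $|S|\le2d$ and let $B\sim\mu^{2D}$. Write $\eta_t=\mu(U(B,(t,S)))$, and let $\xi_t$ be the indicator of $p_{t+1}\in U(B,(t,S))$. All sums below are over $D\le t<2D$. Since $\E[e^{-\xi_t}\mid p_1,\ldots,p_t]=1-(1-1/e)\eta_t\le e^{-\eta_t/2}$, we have
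\[
\E\exp\Big(\sum_t(\eta_t/2-\xi_t)\Big)\le1.
\]
Next condition on the multiset $\{p_1,\ldots,p_{t+1}\}$ and on $p_{t+2},\ldots,p_{2D}$. This determines $\xi_{t'}$ for all $t'>t$, and by Lemma \ref{lem:oig} the conditional probability that $\xi_t=1$ is at most $d/(t+1)\le d/D$. Applying this for $t=D,D+1,\ldots$ in turn gives
\[
\E\exp\Big(\sum_t\xi_t\Big)\le\big(1+(e-1)d/D\big)^D\le e^{2d}.
\]
By Cauchy--Schwarz, $\E\exp(\sum_t\eta_t/4)\le e^d$. Summing over the at most $\sigma$ choices of $S$ and using Jensen's inequality, we get $\E\max_S\sum_t\eta_t\le4(d+\ln\sigma)$. The second part follows by averaging over $t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:agg}]
Let $x_1,\ldots,x_n$ be $\gamma$-shattered with thresholds $s_1,\ldots,s_n$, and for each $y\in\{0,1\}^n$ fix functions $f_i^y\in\cF_i$ that realize $y$. Put $D=kd$. We may assume $n\ge D$. Define
\[
L=\ln\big(e(M+1)n/d\big),\qquad N=\lfloor n/(40L)\rfloor.
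\]
We will show that $N=O(D\sqrt L)$. This gives $n/D=O(\ln^{3/2}(ek(M+1)\cdot n/D))$, which implies the proposition. We may therefore also assume $N\ge D$. Entropy and mutual information $\MI$ are measured in nats.

\paragraph{Step 1: partial classes.}
Let $V=[n]\times\{0,1,\ldots,M\}$. If $y_j=1$, choose $a_y(j)\in[M]$ so that $f_i^y(x_j)\ge s_j+\gamma$ for all $i\in T_{a_y(j)}$. If $y_j=0$, put $a_y(j)=0$. Call the $n$ points $(j,a_y(j))$ \emph{positive} for $y$, and let $\mu_y$ be the uniform distribution on them. Call $(j,a)$ \emph{negative} for $y$ if $y_j=0$ and $a\in[M]$. For a negative point, choose a \emph{color} $\chi_y(j,a)=i\in T_a$ with $f_i^y(x_j)\le s_j-\gamma$. For all other points put $\chi_y=0$.

Let $h_i^y$ be $1$ on the positive points, $0$ on the negative points of color $i$, and $\star$ elsewhere. Let $\cH_i=\{h_i^y:y\in\{0,1\}^n\}$. A point $(j,a)$ in a set shattered by $\cH_i$ is labeled $0$ by some concept, so $a\in[M]$ and $i\in T_a$. At such a point, $h_i^y=1$ implies $f_i^y(x_j)\ge s_j+\gamma$, and $h_i^y=0$ implies $f_i^y(x_j)\le s_j-\gamma$. By Lemma \ref{lem:partial}, $\VC(\cH_i)\le d$.

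In the notation of Lemma \ref{lem:guard}, $\sigma\le e^{2dL}$. Also $L\ge\ln((k+1)(M+1))\ge1$ and $\ln D\le L+d-1\le dL$. Hence there are at most $e^{3dL}$ guards.

\paragraph{Step 2: a random process.}
Draw $y$ uniformly from $\{0,1\}^n$, draw $B\sim\mu_y^{2D}$, and set $W_1=B$. For $\tau=1,\ldots,N$, do the following with fresh randomness.
\begin{enumerate}
\item Draw $q\sim\mathrm{Bin}(N-1,1/2)$, and then $c=(c_1,\ldots,c_q)\sim\mu_y^q$.
\item Draw $y'$ from the conditional law of $y$ given $(W_\tau,c)$.
\item Draw $v_\tau\sim\mu_{y'}$. Put $\chi_\tau=\chi_y(v_\tau)$ and $W_{\tau+1}=(W_\tau,v_\tau,\chi_\tau)$.
\end{enumerate}
In each round, $y$ and $y'$ are independent and identically distributed given $(W_\tau,c)$. Consequently
\begin{equation}\label{eq:swap}
(W_\tau,c,y,y')\quad\text{and}\quad(W_\tau,c,y',y)\quad\text{have the same law.}
\end{equation}

We claim that $v_\tau$ is negative for $y$ with probability at least $1/5$. The pair $Q=(W_\tau,c)$ consists of at most $2D+2N\le4N$ points of $V$, some of them with colors. Given $q$, the first coordinates of these points are uniform on $[n]$, independent of each other and of $y$. The second coordinate of a point and its color together take at most $e^L$ values. Since $q$ is independent of $y$, it follows that $\MI(y;Q)\le4NL\le n/10$. Put $\beta_j=\Pr[y_j=1\mid Q]$. The bits of $y$ are independent, so Pinsker's inequality gives
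\[
2\sum_j\E(\beta_j-1/2)^2\le\sum_j\MI(y_j;Q)\le\MI(y;Q)\le n/10.
\]
The point $v_\tau$ is negative for $y$ exactly when its first coordinate $j$ has $y'_j=1$ and $y_j=0$. Thus
\begin{equation}\label{eq:negative}
\Pr[\chi_\tau\ne0]=\frac1n\sum_j\E[\beta_j(1-\beta_j)]\ge\frac14-\frac1{20}=\frac15.
\end{equation}

\paragraph{Step 3: guards give short lists.}
For each $i\in[k]$, draw a guard $g_i$ according to Lemma \ref{lem:guard}, applied to $\cH_i$, $h_i^y$, $\mu_y$ and $B$. We draw $g=(g_1,\ldots,g_k)$ independently of the rest of the process given $(y,B)$. Let $U_i$ be the resulting set $U(B,g_i)$ for the class $\cH_i$, so that $\E[\mu_y(U_i)]\le12dL/D=12L/k$. Define the list
\[
\Lambda_\tau=\{i\in[k]:v_\tau\in U_i\}.
\]
By \eqref{eq:negative} and the first part of Lemma \ref{lem:guard}, $\Pr[\chi_\tau\in\Lambda_\tau]\ge1/10$.

To bound the size of the list, fix $\tau$ and $i$, and condition on a value $q\ge1$. Extend $v_\tau$ to $q$ independent samples from $\mu_{y'}$. For a set $U\subseteq V$, let $n_1(U)$ count these samples that lie in $U$, and let $n_2(U)$ count the entries of $c$ that lie in $U$. By \eqref{eq:swap}, given $(W_\tau,y')$ all $2q$ points are independent samples from $\mu_{y'}$. For a fixed $U$ with $\mu_{y'}(U)=p$, we therefore have
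\[
\E\big[(3/2)^{n_1(U)-2n_2(U)}\mid W_\tau,y'\big]=(1+p/2)^q(1-5p/9)^q\le1.
\]
The set $U_i$ belongs to a family of at most $e^{3dL}$ sets that is determined by $B$, and hence by $W_\tau$. Summing over this family and using Jensen's inequality gives $\E[n_1(U_i)-2n_2(U_i)]\le3dL/\ln(3/2)\le8dL$. Moreover, $c$ is independent of $(B,g)$ given $y$, so $\E[n_2(U_i)]\le12qL/k$. Dividing by $q$,
\[
\Pr[v_\tau\in U_i\mid q]\le\frac{24L}{k}+\frac{16dL}{q+1}.
\]
This also holds trivially when $q=0$. Since $\E[1/(q+1)]\le2/N\le2/D$, summing over $i$ gives $\E|\Lambda_\tau|\le56L$. By Markov's inequality, the event
\[
E_\tau=\{\chi_\tau\in\Lambda_\tau\text{ and }|\Lambda_\tau|\le1120L\}
\]
has probability at least $1/10-1/20=1/20$.

\paragraph{Step 4: removing the guards.}
We select a round by the chain rule, as is done in correlation rounding \cite{RT12}. Since $g$ takes at most $e^{3DL}$ values,
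\[
\sum_{\tau=1}^N\MI(g;\chi_\tau\mid W_\tau,v_\tau)\le\MI(g;W_{N+1})\le3DL.
\]
Fix a round $\tau$ whose term is at most $\iota:=3DL/N$. Put $R=1120L\cdot e^{40(\iota+1)}$ and
\[
\ell(w,v)=\{i\in[k]:\Pr[\chi_\tau=i\mid W_\tau=w,\ v_\tau=v]\ge1/R\},
\]
with $\ell(w,v)=\emptyset$ when the conditioning event has probability zero. These lists have size at most $R$ and do not depend on the guards.

Let $E'$ be the event that $E_\tau$ holds but $\chi_\tau\notin\ell(W_\tau,v_\tau)$. Let $P$ be the law of $(W_\tau,v_\tau,g,\chi_\tau)$. Let $P'$ be obtained from $P$ by making $g$ and $\chi_\tau$ independent given $(W_\tau,v_\tau)$, keeping their conditional marginals. The list $\Lambda_\tau$ is a function of $(W_\tau,v_\tau,g)$, so $P'(E')\le1120L/R=e^{-40(\iota+1)}$. The relative entropy of $P$ with respect to $P'$ is $\MI(g;\chi_\tau\mid W_\tau,v_\tau)$. Data processing, applied to the indicator of $E'$, thus gives
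\[
\iota\ge40(\iota+1)P(E')-\ln2.
\]
Hence $P(E')\le1/40$, and so
\begin{equation}\label{eq:list}
\Pr[\chi_y(v_\tau)\in\ell(W_\tau,v_\tau)]\ge1/40.
\end{equation}

\paragraph{Step 5: applying Lemma \ref{lem:cube}.}
Draw $(W,\tilde y)$ with the law of $(W_\tau,y)$, and draw $b_1,\ldots,b_N$ independently from $\mu_{\tilde y}$. For each $K\subseteq[N]$, draw $y_K$ from the conditional law of $\tilde y$ given $W$ and $(b_u)_{u\in K}$. With probability one, $b_u$ is positive for $y_K$ whenever $u\in K$. Define
\[
V_u=\{u\}\times\ell(W,b_u),\qquad h_K(u,i)=h_i^{y_K}(b_u).
\]
Then $|V_u|\le R$, and $h_K\equiv1$ on $V_u$ for $u\in K$. A set shattered by the concepts $h_K$ has at most $d$ elements with any given second coordinate $i$, because the corresponding points $b_u$ must be distinct and shattered by $\cH_i$. So these concepts have VC dimension at most $D$.

Fix $u$ and let $K$ be a uniform subset of $[N]\setminus\{u\}$. Its size has law $\mathrm{Bin}(N-1,1/2)$, so by \eqref{eq:swap} the triple $(W,y_K,b_u)$ has the law of $(W_\tau,y,v_\tau)$. By \eqref{eq:list}, $h_K$ takes the value $0$ on $V_u$ with probability at least $1/40$. Hence $\E[z(K)]\ge N/80$ when $K$ is a uniform subset of $[N]$. Fix an outcome of $W$, the $b_u$ and the $y_K$ for which the average of $z(K)$ is at least $N/80$. Lemma \ref{lem:cube} gives
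\[
N=O\big(D\ln(2R)\big)=O\big(D\ln(2L)+D^2L/N\big),
\]
and therefore $N=O(D\sqrt L)$.
\end{proof}

Finally, bounds that lose no scale require some restriction on the rule. Commuting with shifts, which is the hypothesis stated in the arXiv version of \cite[Theorem 1]{AK24}, is not enough, as the mean shows. The proof given there is valid for lattice rules.

\begin{observation}\label{obs:mean}
For every $n$ there are classes $\cF_1,\cF_2\subseteq\R^{[n]}$ with $\fat_1(\cF_1),\fat_1(\cF_2)\le1$ such that the class $\{(f_1+f_2)/2:f_1\in\cF_1,\ f_2\in\cF_2\}$ $1$-shatters $[n]$.
\end{observation}
\begin{proof}
Let $\theta:\{-1,1\}^n\to[0,1]$ be injective. For $y\in\{-1,1\}^n$, put the function $j\mapsto y_j+\theta(y)$ in $\cF_1$ and the function $j\mapsto y_j-\theta(y)$ in $\cF_2$. The means include every $y$, so they $1$-shatter $[n]$.

Suppose that $\cF_1$ $1$-shatters two points $j,j'$ with thresholds $s,s'$. Two of its functions can differ by at least $2$ at a point only if the larger has sign $1$ there and the smaller has sign $-1$. So the pattern $(1,0)$ is realized by some $y$ with $(y_j,y_{j'})=(1,-1)$ and $s\le\theta(y)\le s'$. Likewise, $(0,1)$ is realized by some $y'\ne y$ with $s'\le\theta(y')\le s$. Then $\theta(y)=\theta(y')$, a contradiction. The same argument applies to $\cF_2$.
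\end{proof}

\section{Future work}
For aggregation by max-min rules, a factor of $\sqrt{\log k}$ separates Proposition \ref{prop:agg} from the known lower bound. The loss arises in Step 2, where each revealed color is charged the full description of a point of $V$. For lattice rules with exponentially many terms, we have no general bound better than $O(kd\log^2k)$.

For pooling, Proposition \ref{prop:pool-lb} shows that the exponent of $\log r$ is $2$ whenever the scale is reduced by a factor less than $2$. For bounded classes, \cite{RV06} implies that the exponent tends to $1$ as this factor grows. It would be interesting to determine the exponent at the intermediate factors.

\end{document}
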